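# Local V-Moreau envelopes: necessary and sufficient conditions for the regularity of the generalized projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounkhel proved in 2026 that, in a $q$-uniformly convex and $p$-uniformly smooth Banach space, the local generalized projection of a function that is V-primal lower nice at $\bar x$ is single-valued and Hölder continuous near $J\bar x$ for small indices. We replace the assumptions on the space by necessary and sufficient ones, and we enlarge the class of functions. Let $X$ be any Gâteaux smooth Banach space, and consider the functions whose lack of convexity at a subgradient $v$ is at most a multiple of $\omega(\|v\|)$, where $\omega$ is continuous, nondecreasing and at least linear. We show that all of them have single-valued continuous projections near $J\bar x$, for small indices, if and only if $J^*$ is single-valued and continuous near $J\bar x$ and $\omega$ satisfies an explicit relation with the modulus of continuity of $J$ at the single point $\bar x$. The projections then inherit any local Hölder exponent of $J^*$. In Bounkhel's setting, linear growth can thus be raised to growth of order $p$, and this is optimal in infinite-dimensional Lebesgue spaces. When $J$ is continuous at $\bar x$ and $J^*$ is continuous near $J\bar x$, we also characterize V-primal lower nice functions through their envelopes.

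**Keywords:** local V-Moreau envelope; generalized $(f,\lambda)$-projection; V-primal lower nice functions; duality mapping; Bregman distance

**Mathematics Subject Classification:** 49J52, 49J53, 46B20

## 1. Introduction

In a Hilbert space, the Moreau envelope of a function $f$ is
$$x\mapsto\inf_y\Big[f(y)+\frac1{2\lambda}\|y-x\|^2\Big],$$
and the minimizers define the proximal mapping. For nonconvex $f$, this mapping is locally single-valued under prox-regularity [2, 16], and under the primal lower nice property of Poliquin [15]; see [11, 12]. The latter property allows a lack of convexity that grows linearly with the norm of the subgradient. Faster growth, in particular quadratic growth, is allowed in the Hilbert space theory of $\varphi$-convex functions of Degiovanni, Marino and Tosques [8]. For sets, converse results are given in [17]. Extensions to uniformly convex spaces, based on the distance $\|y-x\|$, can be found in [3, 4, 9].

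A different extension to a Banach space $X$ uses Alber's functional [1]
$$V(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2 .$$
Following [5, 6], for $\bar x\in\operatorname{dom}f$ and $\lambda,\rho>0$ we consider the local V-Moreau envelope
$$e^V_{\lambda,\bar x,\rho}f(x^*)=\inf_{y\in\bar x+\rho\mathbb B}\Big[f(y)+\frac1{2\lambda}V(x^*,y)\Big],\qquad x^*\in X^*. \tag{1.1}$$
The set of minimizers is the local generalized projection $\pi^{f,\lambda}_{\bar x,\rho}(x^*)$. It is a Bregman proximal mapping written in the dual variable. In finite dimensions, the local single-valuedness of such mappings was established by Laude, Ochs and Cremers [10], under relative prox-regularity for a given subgradient at $\bar x$. Here $f$ need not have any subgradient at $\bar x$.

The closest earlier result is [6, Theorem 3.3]. It assumes that $X$ is $q$-uniformly convex and $p$-uniformly smooth, that $f$ is V-primal lower nice (V-p.l.n.) at $\bar x$ in the sense of [7], and that $\rho$ and $\lambda$ are small. It concludes that $\pi^{f,\lambda}_{\bar x,\rho}$ is single-valued and $\frac1{q-1}$-Hölder on a neighborhood of $J\bar x$ that depends on $\lambda$. Here $J$ and $J^*$ denote the normalized duality mappings of $X$ and $X^*$.

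We determine exactly when such a conclusion holds in a Gâteaux smooth space. We allow the linear growth in the definition of V-p.l.n. functions to be replaced by a *growth function*, that is, a continuous nondecreasing $\omega:[0,\infty)\to\mathbb R$ with $\omega(s)\ge1+s$. Put
$$m(r)=\sup\{\|Jx-J\bar x\|:\|x-\bar x\|\le r\},$$
and consider the following conditions.

- **(A)** $J^*$ is single-valued and norm continuous on a neighborhood of $J\bar x$.
- **(A$_\alpha$)** $J^*$ is single-valued and $\alpha$-Hölder, with some constant $H>0$, on a neighborhood of $J\bar x$. Here $0<\alpha\le1$.
- **(B$_\omega$)** $\displaystyle\lim_{\epsilon\downarrow0}\ \limsup_{s\to\infty}\ \frac{\omega(s)}s\,m\Big(\frac\epsilon s\Big)=0$.

For $\omega(s)=1+s$, condition (B$_\omega$) says that $J$ is norm continuous at $\bar x$, and every (B$_\omega$) implies this. For $\omega(s)=(1+s)^p$ with $p>1$, it says that $m(r)=O(r^{p-1})$ as $r\downarrow0$.

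Our main result, Theorem 3.2, states that all functions of growth $\omega$ at $\bar x$ have single-valued continuous projections near $J\bar x$, for small $\lambda$, if and only if (A) and (B$_\omega$) hold. For $\alpha$-Hölder projections, (A) is replaced by (A$_\alpha$). In Hilbert spaces, the sufficiency of quadratic growth is in line with [8]. What is new, to our knowledge, is the exact criterion, including its necessity.

Under (A) and continuity of $J$ at $\bar x$, Theorem 3.1 adds that the neighborhood can be chosen independent of $\lambda$ precisely when $f$ is V-p.l.n. It also removes the V-proximal trustworthiness assumption from the subdifferential characterization in [7, Theorem 4.1]. Table 1 summarizes the comparison.

**Table 1.** Comparison with the earlier theorem.

| | [6, Theorem 3.3] | This paper ($X$ Gâteaux smooth) |
|---|---|---|
| Convexity of $X$ | $q$-uniform | (A) or (A$_\alpha$), which is necessary |
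| Smoothness of $X$, for V-p.l.n. functions | $p$-uniform | continuity of $J$ at $\bar x$, which is necessary |
| Admissible growth | linear | exactly the $\omega$ satisfying (B$_\omega$) |
| Neighborhood of $J\bar x$ | depends on $\lambda$ | independent of $\lambda$ exactly for V-p.l.n. functions |

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space whose norm is Gâteaux differentiable off the origin, and $\bar x\in X$ is fixed. The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B_*$, and $\psi_S$ is the indicator function of $S$. "Single-valued" includes "nonempty-valued".

Put $h=\frac12\|\cdot\|^2$. Then $J=\nabla h$ is norm-to-weak$^*$ continuous, and $J^*=\partial h^*:X^*\rightrightarrows X^{**}$. The function
$$D(y,x)=\tfrac12V(Jx,y)=h(y)-h(x)-\langle Jx,y-x\rangle$$
is nonnegative and jointly continuous, and
$$D(y,x)+D(x,y)=\langle Jy-Jx,y-x\rangle. \tag{2.1}$$
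Expanding $V(x^*,\bar x+u)\ge0$ gives
$$\langle x^*-J\bar x,u\rangle\le D(\bar x+u,\bar x)+\tfrac12V(x^*,\bar x). \tag{2.2}$$
By (2.1), $D(\bar x+u,\bar x)\le r\,m(r)$ when $\|u\|\le r$. Hence
$$\|x^*-J\bar x\|\le m(r)+\frac{V(x^*,\bar x)}{2r}\qquad(x^*\in X^*,\ r>0). \tag{2.3}$$

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.) and finite at $x$. We write $\partial^Ff(x)$ for the Fréchet subdifferential. The V-proximal subdifferential $\partial^\pi f(x)$ consists of the $v$ such that, for some $\sigma>0$ and all $y$ near $x$,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\sigma D(y,x).$$
Its geometric version $\partial^\pi_Gf(x)$ consists of the $v$ with $(v,-1)\in\partial^\pi\psi_{\operatorname{epi}f}(x,f(x))$, where $X\times\mathbb R$ has the norm $(\|x\|^2+t^2)^{1/2}$. To treat these together, we set
$$\partial^Vf(x)=\bigcup_{\sigma\ge0}\partial^F\big(f+\sigma D(\cdot,x)\big)(x).$$
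If $h$ is Fréchet differentiable, as in [6, Theorem 3.3], then $\partial^Vf=\partial^Ff$. In general,
$$\partial^Ff(x)\subset\partial^Vf(x),\qquad\partial^\pi f(x)\subset\partial^\pi_Gf(x)\subset\partial^Vf(x). \tag{2.4}$$

Only the last inclusion needs an argument. Let $v\in\partial_G^\pi f(x)$. For some $\sigma$ we have $\langle v,y-x\rangle-t\le\sigma[D(y,x)+t^2]$ whenever $f(y)\le f(x)+t$ and $(y,t)$ is near $(x,0)$. Given $\epsilon>0$, take
$$t=\langle v,y-x\rangle-\sigma D(y,x)-\epsilon\|y-x\|=O(\|y-x\|).$$
The inequality becomes $\epsilon\|y-x\|\le\sigma t^2$, which is false for $y\ne x$ near $x$. So $f(y)>f(x)+t$ for those $y$, and $v\in\partial^Vf(x)$.

Since $D(x+\tau d,x)=o(\tau)$, we also have
$$\langle v,d\rangle\le\liminf_{\tau\downarrow0}\frac{f(x+\tau d)-f(x)}\tau\qquad(v\in\partial^Vf(x),\ d\in X). \tag{2.5}$$

We use the following known results.

- **(F1)** Let $F$ be proper and l.s.c. on $X$, not necessarily convex, with finite conjugate $F^*$. If $F^*$ is Fréchet differentiable at $x^*$, then $\nabla F^*(x^*)$ lies in $X$, minimizes $F-x^*$, and is the limit of every minimizing sequence. This is due to Asplund and Rockafellar; see [19, Section 3.9].
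- **(F2)** A continuous convex function is Fréchet differentiable on an open set if and only if its subdifferential has a norm continuous selection there. On a reflexive space, it is Fréchet differentiable on a dense set [14].
- **(F3)** If $g$ is l.s.c. and bounded below, $g(z)<\infty$ and $L>0$, then some $z'$ satisfies $g(z')+L\|z'-z\|\le g(z)$ and minimizes $g+L\|\cdot-z'\|$. This is Ekeland's principle; see [13].
- **(F4)** If $X$ is reflexive, $f$ is l.s.c., and $z\in\operatorname{dom}f$ locally minimizes $f+L\|\cdot-z\|$, then every neighborhood of $z$ contains a point $y$ with $\partial^Ff(y)\cap(L+1)\mathbb B_*\neq\emptyset$. This is a case of Fabian's fuzzy sum rule [13, Theorem 2.33].

By (F2), condition (A) means that $h^*$ is Fréchet differentiable near $J\bar x$.

*For the rest of this section, assume (A) and that $J$ is norm continuous at $\bar x$.* Fix $a>0$ such that $h^*$ is Fréchet differentiable on a neighborhood of $J\bar x+2a\mathbb B_*$. Fix $\rho_0>0$ with $m(\rho_0)\le a$, and put $B_0=\bar x+\rho_0\mathbb B$. Under (A$_\alpha$), we take $a$ so small that the Hölder estimate holds on $J\bar x+2a\mathbb B_*$, and we also require $2\rho_0\le Ha^\alpha$.

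**Proposition 2.1.** *Under these assumptions, the following hold.*

1. *$X$ is reflexive.*
2. *If $x\in B_0$ and $D(y_n,x)\to0$, then $y_n\to x$.*
3. *If $y_n\in B_0$ and $D(y_k,y_n)\to0$ as $k,n\to\infty$, then $(y_n)$ converges.*
4. *Under (A$_\alpha$), $D(y,x)\ge\frac\alpha{1+\alpha}H^{-1/\alpha}\|y-x\|^{1+1/\alpha}$ for all $x,y\in B_0$.*

*Proof.* (1) Let $\xi\in\partial h^*(x^*)$ with $\|\xi-\bar x\|\le\rho_0/2$. Then
$$\tfrac12V(x^*,\bar x)=h^*(x^*)-h^*(J\bar x)-\langle x^*-J\bar x,\bar x\rangle\le\langle\xi-\bar x,x^*-J\bar x\rangle\le\tfrac{\rho_0}2\|x^*-J\bar x\|.$$
By (2.3) with $r=\rho_0$, we get $\|x^*-J\bar x\|\le2a$, so $\xi\in X$ by (F1). The range of $\partial h^*$ is dense in $X^{**}$ by the Bishop–Phelps theorem. Hence the closed subspace $X$ contains a ball of $X^{**}$, and $X=X^{**}$.

(2) The sequence is minimizing for $h-Jx$, so (F1) applies.

(3) Some subsequence $(Jy_{n_j})$ converges weakly to a point $z^*\in J\bar x+a\mathbb B_*$. We have $V(z^*,y_k)\le2\liminf_jD(y_k,y_{n_j})$, which tends to $0$ as $k\to\infty$. Thus $(y_k)$ is minimizing for $h-z^*$, and (F1) applies.

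(4) Put $t=(\|y-x\|/H)^{1/\alpha}\le a$. Choose $w\in X^*$ with $\|w\|=t$ and $\langle w,y-x\rangle=t\|y-x\|$. Then
$$h^*(Jx+w)\le h^*(Jx)+\langle w,x\rangle+\frac{Ht^{1+\alpha}}{1+\alpha}.$$
Inserting this in $h(y)\ge\langle Jx+w,y\rangle-h^*(Jx+w)$ gives $D(y,x)\ge\frac\alpha{1+\alpha}\,t\|y-x\|$. □

Now let $f$ be l.s.c., finite at $\bar x$, and bounded below by $\beta$ on $B=\bar x+\rho\mathbb B$. We abbreviate
$$e_\lambda=e^V_{\lambda,\bar x,\rho}f,\qquad\pi_\lambda=\pi^{f,\lambda}_{\bar x,\rho},\qquad F_\lambda=\lambda f+h+\psi_B.$$
The conjugate $F_\lambda^*$ is convex and Lipschitz, and
$$\lambda e_\lambda=h^*-F_\lambda^*,\qquad\pi_\lambda(x^*)=\operatorname{argmin}(F_\lambda-x^*)\subset\partial F^*_\lambda(x^*). \tag{2.6}$$
By reflexivity, (F1) and (F2), the domain of $\pi_\lambda$ is dense in $X^*$. If $y\in B\cap\operatorname{dom}f$, $z\in B$ and $x^*=Jy+\lambda v$, then
$$(F_\lambda-x^*)(z)-(F_\lambda-x^*)(y)=\lambda\big[f(z)-f(y)-\langle v,z-y\rangle\big]+D(z,y). \tag{2.7}$$
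We shall also use the nonnegative continuous convex function $\Gamma_\lambda(x^*)=F_\lambda(\bar x)-\langle x^*,\bar x\rangle+F^*_\lambda(x^*)$. Explicitly,
$$\Gamma_\lambda(x^*)=\sup_{y\in B}\big\{\lambda(f(\bar x)-f(y))-D(y,\bar x)+\langle x^*-J\bar x,y-\bar x\rangle\big\}, \tag{2.8}$$
and the set of maximizers is $\pi_\lambda(x^*)$.

The next lemma adapts [6, Lemma 2.2 and Proposition 2.3] to our assumptions.

**Lemma 2.1.** *For each $\eta\in(0,\rho]$ there is $\delta>0$ with the following property. If $0<\lambda\le\delta$ and $\|x^*-J\bar x\|\le\delta$, then the supremum in (2.8) may be restricted to $\|y-\bar x\|<\eta$, and every $y\in\pi_\lambda(x^*)$ satisfies*
$$\|y-\bar x\|<\eta,\qquad\lambda^{-1}(x^*-Jy)\in\partial^\pi f(y).$$

*Proof.* By Proposition 2.1(2), $\mu=\inf\{D(y,\bar x):\|y-\bar x\|\ge\eta\}$ is positive. Choose $\delta$ with $\delta(f(\bar x)-\beta+\rho)<\mu$. The expression in (2.8) is then negative for $\|y-\bar x\|\ge\eta$, whereas it vanishes at $\bar x$. In particular, every $y\in\pi_\lambda(x^*)$ is interior to $B$, and (2.7) gives the last assertion. □

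**Lemma 2.2.** *Let $U\subset J\bar x+a\mathbb B_*$ be open, with $\pi_\lambda(U)\subset B_0$. Suppose that*
$$D(y_1,y_2)+D(y_2,y_1)\le2\langle x_1^*-x_2^*,y_1-y_2\rangle \tag{2.9}$$
*whenever $x_i^*\in U$ and $y_i\in\pi_\lambda(x_i^*)$. Then $\pi_\lambda$ is single-valued and continuous on $U$, and $e_\lambda$ is $C^1$ on $U$ with $\nabla e_\lambda=\lambda^{-1}(J^*-\pi_\lambda)$. Under (A$_\alpha$),*
$$\|\pi_\lambda(x_1^*)-\pi_\lambda(x_2^*)\|\le2H\|x_1^*-x_2^*\|^\alpha\qquad(x_1^*,x_2^*\in U). \tag{2.10}$$

*Proof.* Let $x_n^*\to x^*$ in $U$ and $y_n\in\pi_\lambda(x_n^*)$. By (2.9) and Proposition 2.1(3), the sequence $(y_n)$ converges. Its limit lies in $\pi_\lambda(x^*)$ by lower semicontinuity. Since the domain of $\pi_\lambda$ is dense, it contains $U$.

Uniqueness follows from (2.9) with $x_1^*=x_2^*$ and Proposition 2.1(2). The preceding argument then gives continuity. The assertion on $e_\lambda$ follows from (2.6) and (F2). Finally, (2.9) and Proposition 2.1(4) give the Hölder estimate with constant $(1+1/\alpha)^\alpha H\le2H$. □

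## 3. Main results

From now on, assumptions on $J$ and $J^*$ are stated where they are needed. The first part of the following definition is from [7]. The second is modelled on the $\varphi$-convexity of [8].

**Definition 3.1.** Let $f$ be l.s.c. and finite at $\bar x$. Consider the inequality
$$f(y)\ge f(x)+\langle v,y-x\rangle-tD(y,x). \tag{3.1}$$

1. The function $f$ is *V-p.l.n. at $\bar x$* if there are $\eta_0,c_0,t_0>0$ such that (3.1) holds for all $t\ge t_0$, all $x,y\in\bar x+\eta_0\mathbb B$ and all $v\in\partial^\pi_Gf(x)$ with $\|v\|\le c_0t$.
2. Given a growth function $\omega$, the function $f$ is *of growth $\omega$ at $\bar x$* if there are $c,\eta_0>0$ such that (3.1) holds with $t=c\,\omega(\|v\|)$ for all $x,y\in\bar x+\eta_0\mathbb B$ and all $v\in\partial^Vf(x)$.

By (2.4), a function of growth $1+s$ is always V-p.l.n.: take $t_0=2c$ and $c_0=1/(2c)$. Our first theorem gives the converse, together with a characterization of this class by its projections.

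**Theorem 3.1.** *Assume (A) and that $J$ is norm continuous at $\bar x$. Let $f$ be l.s.c., finite at $\bar x$, and bounded below on $\bar x+\rho\mathbb B$. The following are equivalent.*

*(a) $f$ is V-p.l.n. at $\bar x$.*

*(b) There are $\eta_0,c_0,t_0>0$ such that*
$$\langle v_1-v_2,x_1-x_2\rangle\ge-t\langle Jx_1-Jx_2,x_1-x_2\rangle$$
*for all $t\ge t_0$, $x_i\in\bar x+\eta_0\mathbb B$ and $v_i\in\partial^\pi f(x_i)\cap c_0t\mathbb B_*$.*

*(c) There are $\lambda_0,\delta>0$ such that, for every $\lambda\in(0,\lambda_0]$, $\pi_\lambda$ is single-valued and continuous on $U=\{x^*:\|x^*-J\bar x\|<\delta\}$.*

*(d) There are $\lambda_0,\delta>0$ such that, for every $\lambda\in(0,\lambda_0]$, $e_\lambda$ is Fréchet differentiable on this ball $U$.*

*(e) $f$ is of growth $1+s$ at $\bar x$.*

*In this case, $\lambda_0$ and $\delta$ can be chosen so that all the conclusions of Lemma 2.2 hold on $U$.*

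*Proof.* We have already noted (e)⇒(a). For (a)⇒(b), add two instances of (3.1) and use (2.1) and (2.4). The implication (c)⇒(d) follows from (2.6) and (F2), after decreasing $\delta$ so that $\delta\le a$.

(b)⇒(c). Choose $\eta\le\min\{\eta_0,\rho,\rho_0\}$ with $m(\eta)\le c_0/4$. Take $\delta\le\min\{a,c_0/4\}$ as in Lemma 2.1, and let $\lambda\le\min\{\delta,1/(2t_0)\}$. If $x_i^*\in U$ and $y_i\in\pi_\lambda(x_i^*)$, then
$$v_i=\lambda^{-1}(x_i^*-Jy_i)\in\partial^\pi f(y_i),\qquad\|v_i\|\le\frac{c_0}{2\lambda}.$$
Applying (b) with $t=1/(2\lambda)$ gives (2.9). Lemma 2.2 now yields (c) and the final assertion.

(d)⇒(e). We may assume $\delta\le a$, so that $F_\lambda^*$ is Fréchet differentiable on $U$. Choose $\eta\in(0,\rho]$ with $m(\eta)\le\delta/20$. Put $B'=\bar x+\eta\mathbb B$ and $L=\delta/(2\lambda)$. Decrease $\lambda_0$ so that $f(\bar x)-\beta\le L\eta/4$ for all $\lambda\le\lambda_0$.

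Fix $x$ with $\|x-\bar x\|\le\eta/4$, and fix $v\in\partial^Vf(x)$.

**Step 1.** Let $\lambda\le\lambda_0$. Suppose that there are $\ell\in[0,L)$ and $\sigma\ge0$ such that
$$f\ge f(x)-\ell\|\cdot-x\|\ \text{ on }B',\qquad v\in\partial^F\big(f+\sigma D(\cdot,x)\big)(x),\qquad\|v\|+2\sigma m(\eta)\le L. \tag{3.2}$$
We claim that
$$f(y)\ge f(x)+\langle v,y-x\rangle-\lambda^{-1}D(y,x)\qquad(y\in B). \tag{3.3}$$

Put $G=F_\lambda^{**}$ and $f_\lambda=(G-h)/\lambda$. This is the analogue of the proximal hull of [18]. It is l.s.c., and $f_\lambda\ge\beta+\psi_B$ because $\lambda\beta+h+\psi_B$ is an l.s.c. convex minorant of $F_\lambda$.

Fix $y\in B\cap\operatorname{dom}f$, and put
$$K=f(y)-f(x)+\lambda^{-1}D(y,x),\qquad z=x+\tau(y-x)\quad(0<\tau<1).$$
We have $G(z)\le(1-\tau)F_\lambda(x)+\tau F_\lambda(y)$ and $h(z)\ge h(x)+\tau\langle Jx,y-x\rangle$. Hence $f_\lambda(z)\le f(x)+\tau K$. By (F3), there is a point $z'$ that minimizes $f_\lambda+L\|\cdot-z'\|$ and satisfies
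$$f_\lambda(z')+L\|z'-z\|\le f(x)+\tau K. \tag{3.4}$$
By (3.2), $f(x)\le f(\bar x)+L\eta/4\le\beta+L\eta/2$. So $\|z'-z\|\le\eta/2+O(\tau)$, and $z,z'\in B'$ for small $\tau$.

The minimality of $z'$ and the convexity of $h$ give, for all $u\in X$,
$$G(u)+\tfrac\delta2\|u-z'\|\ge G(z')+h(u)-h(z')\ge G(z')+\langle Jz',u-z'\rangle.$$
By the convex sum rule, there is $x^*\in\partial G(z')$ with $\|x^*-Jz'\|\le\delta/2$. Then $x^*\in U$. Since $G^*=F_\lambda^*$, we get $z'=\nabla F_\lambda^*(x^*)$. By (F1),
$$F_\lambda(z')=\langle x^*,z'\rangle-F_\lambda^*(x^*)=G(z').$$
Thus $f_\lambda(z')=f(z')$ in (3.4).

The first condition in (3.2) now yields $(L-\ell)\|z'-z\|\le\tau(K+\ell\|y-x\|)$, so $\|z'-x\|=O(\tau)$. The function $D(\cdot,x)$ is $2m(\eta)$-Lipschitz on $B'$, and $D(z,x)=o(\tau)$. The other two conditions in (3.2) therefore give
$$f(z')\ge f(x)+\tau\langle v,y-x\rangle-L\|z'-z\|-o(\tau).$$
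Comparing with (3.4) and letting $\tau\downarrow0$, we obtain $\langle v,y-x\rangle\le K$. This is (3.3).

**Step 2.** Since $v\in\partial^Vf(x)$ and $f\ge\beta$ on $B$, the first two conditions in (3.2) hold for some finite $\ell$ and $\sigma$. Hence (3.3) holds for all sufficiently small $\lambda$.

Suppose that $\lambda\le\lambda_0$, that $\lambda\|v\|\le\delta/4$, and that (3.3) holds with $\lambda/2$ in place of $\lambda$. Then (3.2) holds with
$$\sigma=\frac2\lambda,\qquad\ell=\|v\|+\frac{4m(\eta)}\lambda\le\frac{9\delta}{20\lambda}<L.$$
So (3.3) holds for $\lambda$. After finitely many doublings, we reach (3.3) with $\lambda^{-1}=\max\{\lambda_0^{-1},4\|v\|/\delta\}$. This proves (e). □

For superlinear growth, the subgradients produced by the projection have no sufficient a priori bound, because (B$_\omega$) controls $J$ at one point only. We obtain the bound by a connectedness argument on a sublevel set of $\Gamma_\lambda$.

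**Proposition 3.1.** *Assume (A) and (B$_\omega$). Let $f$ be of growth $\omega$ at $\bar x$ and bounded below on $\bar x+\rho\mathbb B$. Then there are $\lambda_0,\epsilon>0$ such that, for every $\lambda\in(0,\lambda_0]$, all the conclusions of Lemma 2.2 hold on the open neighborhood*
$$\mathcal N_\lambda=\{x^*:V(x^*,\bar x)<\epsilon\lambda/4\}$$
*of $J\bar x$.*

*Proof.* Condition (B$_\omega$) implies that $J$ is continuous at $\bar x$, so Section 2 applies. By (2.3), for any fixed $\epsilon$ the sets $\mathcal N_\lambda$ shrink to $J\bar x$ as $\lambda\downarrow0$. By Lemma 2.1, decreasing $\rho$ does not change $e_\lambda$ or $\pi_\lambda$ on $\mathcal N_\lambda$ for small $\lambda$. We may therefore assume $\rho\le\min\{\eta_0,\rho_0\}$.

Take $\delta\le a$ from Lemma 2.1 with $\eta=\rho$. Increase the constant $c$ of Definition 3.1 so that $c\ge1/\delta$. For small $\lambda\le\delta$, choose $s=s(\lambda)$ with $\lambda c\,\omega(s)=\frac12$. Then $s\to\infty$ as $\lambda\downarrow0$, and
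$$R:=\lambda s=\frac s{2c\,\omega(s)}\le\delta.$$
By (B$_\omega$), there is $\epsilon>0$ such that $m(\epsilon/s)\le R/8$ for all small $\lambda$. With $r=\epsilon/s$, inequality (2.3) gives
$$\|z^*-J\bar x\|\le R\Big(\frac18+\frac{V(z^*,\bar x)}{2\epsilon\lambda}\Big)\qquad(z^*\in X^*). \tag{3.5}$$

Consider the open convex set
$$\Omega=\{x^*:\|x^*-J\bar x\|<R/4,\ \Gamma_\lambda(x^*)<\epsilon\lambda/4\}.$$
Choose $\eta\in(0,\rho]$ with $f\ge f(\bar x)-\epsilon/8$ on $\bar x+\eta\mathbb B$. For small $\lambda$ and $x^*\in\mathcal N_\lambda$, Lemma 2.1 and (2.2) give $\Gamma_\lambda(x^*)\le\epsilon\lambda/8+\frac12V(x^*,\bar x)$. Together with (3.5), this shows that $\mathcal N_\lambda\subset\Omega$.

Call $x^*$ *regular* if there is $y\in B\cap\operatorname{dom}f$ such that
$$(F_\lambda-x^*)(z)\ge(F_\lambda-x^*)(y)+\tfrac12D(z,y)\qquad(z\in B). \tag{3.6}$$
In that case, by Proposition 2.1(2), $\pi_\lambda(x^*)=\{y\}$ and every minimizing sequence converges to $y$. Adding two instances of (3.6) shows that (2.9) holds for regular points. By Lemma 2.2, it suffices to prove that every point of $\Omega$ is regular.

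By (2.7), (3.1) and the choice of $s$,
$$y\in B,\quad v\in\partial^Vf(y),\quad\|v\|\le s\quad\Longrightarrow\quad Jy+\lambda v\text{ is regular, with projection }y. \tag{3.7}$$

**Step 1. For small $\lambda$, $\Omega$ contains a regular point.** Apply (F3) to $f+\psi_B$ at $\bar x$ with $L=s/10$. The resulting point $z$ satisfies
$$\tfrac s{10}\|z-\bar x\|\le f(\bar x)-f(z)\le f(\bar x)-\beta.$$
Hence $z\to\bar x$ as $\lambda\downarrow0$. Lower semicontinuity then gives $s\|z-\bar x\|\to0$.

By (F4), for small $\lambda$ there are $y\in B$ and $v\in\partial^Ff(y)$ with $\|y-z\|\le s^{-2}$ and $\|v\|<s/8$. In particular, $s\|y-\bar x\|\to0$. The point $x^*=Jy+\lambda v$ is regular by (3.7). For small $\lambda$, it satisfies
$$\|x^*-J\bar x\|<m(\epsilon/s)+R/8\le R/4,$$
and, by (2.8) and lower semicontinuity,
$$\Gamma_\lambda(x^*)\le\lambda\big[f(\bar x)-f(y)+s\|y-\bar x\|\big]<\epsilon\lambda/4.$$
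From now on, $\lambda$ is fixed.

**Step 2. The set of regular points is closed.** Let $x_n^*\to x^*$, where $x_n^*$ is regular with projection $y_n$. By (2.9) and Proposition 2.1(3), $y_n$ converges to some $y\in B$. Since $F_\lambda$ is l.s.c. and $D$ is continuous, (3.6) passes to the limit.

**Step 3. The set of regular points of $\Omega$ is open.** Let $x_0^*\in\Omega$ be regular, with projection $y_0$. Taking $z=\bar x$ in (3.6) gives
$$V(Jy_0,\bar x)=2D(\bar x,y_0)\le4\Gamma_\lambda(x_0^*)<\epsilon\lambda.$$
If $x_n^*\to x_0^*$ and $y_n\in\pi_\lambda(x_n^*)$, then $(y_n)$ is minimizing for $F_\lambda-x_0^*$, so $y_n\to y_0$. By continuity of $D$, there is an open neighborhood $W\subset\Omega$ of $x_0^*$ such that $V(Jy,\bar x)<\epsilon\lambda$ whenever $x^*\in W$ and $y\in\pi_\lambda(x^*)$.

For such $x^*$ and $y$, (3.5) gives $\|Jy-J\bar x\|\le5R/8$. Hence $\|x^*-Jy\|\le R=\lambda s$. By Lemma 2.1 and (3.7), $x^*$ is regular. Since the domain of $\pi_\lambda$ is dense, Step 2 shows that every point of $W$ is regular.

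As $\Omega$ is connected, the three steps show that all its points are regular. □

To prove that (B$_\omega$) is necessary, we need an elementary selection lemma.

**Lemma 3.1.** *Every sequence of unit vectors in $X^*$ has a subsequence $(w_n)$ for which there are $b>0$ and $d_n\in\mathbb B$ with*
$$\langle w_k,d_n\rangle\ge0,\qquad\langle w_n,d_n\rangle\ge b\qquad(k,n\ge1).$$

*Proof.* If the sequence is not weak$^*$ null, a constant sequence $(d_n)$ works along a subsequence. Suppose that it is weak$^*$ null. Choose $x_n\in\mathbb B$ with $\langle w_n,x_n\rangle>3/4$. By a diagonal argument, we may assume that $\lim_n\langle w_k,x_n\rangle$ exists for each $k$.

We construct indices $n_k$ and vectors $y_k$ inductively. First choose $l$ such that $|\langle w_{n_j},x_n-x_l\rangle|\le2^{-k-3}$ for all $j<k$ and $n\ge l$. Then choose $n_k$, larger than $l$ and the preceding indices, such that
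$$|\langle w_{n_k},x_l\rangle|\le\tfrac14,\qquad\sum_{j<k}|\langle w_{n_k},y_j\rangle|\le2^{-k-3}.$$
Put $y_k=x_{n_k}-x_l$. After relabeling,
$$\|y_k\|\le2,\qquad\langle w_k,y_k\rangle\ge\tfrac12,\qquad\sum_{j\ne k}|\langle w_k,y_j\rangle|\le2^{-k-2}.$$
The vectors $d_n=\frac14\big(y_n+\sum_{j\ge1}2^{-j}y_j\big)$ lie in $\mathbb B$ and satisfy
$$4\langle w_k,d_n\rangle\ge\tfrac12(\delta_{kn}+2^{-k})-2\cdot2^{-k-2}=\tfrac12\delta_{kn}.\qquad\square$$

**Proposition 3.2.** *Assume that (A) holds and (B$_\omega$) fails. Then there are a function $f\ge0$ of growth $\omega$ at $\bar x$, with compact convex domain, and a sequence $\lambda_n\to0$ with the following property. For every $\rho>0$, the set $\pi^{f,\lambda_n}_{\bar x,\rho}(J\bar x)$ contains a nondegenerate segment for all large $n$.*

*Proof.* Put $\phi(u)=D(\bar x+u,\bar x)$, so that $\nabla\phi(u)=J(\bar x+u)-J\bar x$. By (A) and (F1), $\phi(u_n)\to0$ implies $u_n\to0$.

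**Step 1. Choice of scales.** Since $m$ is nondecreasing and (B$_\omega$) fails, there are $\theta>0$, numbers $1\le s_n\to\infty$ and points $z_n$ such that
$$s_n\|z_n-\bar x\|\to0,\qquad\|Jz_n-J\bar x\|\ge\theta s_n/\omega(s_n).$$
Let $w_n=(Jz_n-J\bar x)/\|Jz_n-J\bar x\|$. Pass to a subsequence with $b$ and $d_n$ as in Lemma 3.1, and put
$$u_n^*=\frac{2s_n}b\,w_n,\qquad\lambda_n=\frac{b\theta}{8\,\omega(s_n)}.$$
By (2.1), $\frac12V(Jz_n,\bar x)\le\|Jz_n-J\bar x\|\,\|z_n-\bar x\|$. Hence (2.2), with $x^*=Jz_n$, gives
$$\langle u_n^*,u\rangle\le\frac{\phi(u)}{4\lambda_n}+\frac{2s_n}b\|z_n-\bar x\|.$$
Since $\lambda_n\to0$, a further inductive extraction ensures that, for all $n$ and $u$,
$$\langle u_n^*,u\rangle<\frac{\phi(u)}{4\lambda_n}+2^{-n-2},\qquad\text{and}\qquad\phi(u)\le\lambda_n\ \Longrightarrow\ \|u\|\sum_{k<n}\|u_k^*\|\le2^{-n}. \tag{3.8}$$

**Step 2. A convex function that is steep at its projections.** The set
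$$Q=\Big\{\sum_{n\ge1}t_nd_n:0\le t_n\le2^{-n}\Big\}$$
is compact and convex, and every $u_n^*$ is nonnegative on it. Define
$$g(u)=\sum_{n\ge1}\big(2^{-n}-\langle u_n^*,u\rangle\big)_+\quad(u\in Q),\qquad g(u)=+\infty\quad(u\notin Q).$$
Then $g$ is convex, nonnegative and continuous on $Q$, and $g(0)=1$.

Suppose that $u=\sum t_kd_k\in Q$ and $\langle u_n^*,u\rangle<2^{-n}$. Then $2s_nt_n<2^{-n}$, so $u+\tau d_n\in Q$ for small $\tau>0$. No term of $g$ increases in the direction $d_n$, and the $n$th term decreases at rate at least $2s_n$. Thus
$$g(u+\tau d_n)\le g(u)-2s_n\tau\qquad\text{for small }\tau>0. \tag{3.9}$$

Let $u$ minimize $\lambda_ng+\phi$. Then $\phi(u)\le\lambda_n(1-g(u))\le\lambda_n$. By (3.8),
$$1-g(u)=\sum_k\min\{2^{-k},\langle u_k^*,u\rangle\}\le2^{-n}+\sum_{k\ge n}2^{-k}=3\cdot2^{-n},$$
and therefore $\langle u_n^*,u\rangle<2^{-n}$. Minimality and (3.9) give $\langle\nabla\phi(u),d_n\rangle\ge2\lambda_ns_n$. So every minimizer lies in the open set
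$$O_n=\{u:\langle u_n^*,u\rangle<2^{-n},\ \langle\nabla\phi(u),d_n\rangle>\lambda_ns_n\},$$
which does not contain $0$.

By compactness, there is $\mu_n$ with $\min(\lambda_ng+\phi)<\mu_n\le2\lambda_n$ such that
$$A_n:=\{u\in Q:\lambda_ng(u)+\phi(u)\le\mu_n\}\subset O_n.$$
The compact set $A_n$ contains a nondegenerate segment issuing from a minimizer in the direction $d_n$. Moreover, $0\notin A_n$ and $\sup_{u\in A_n}\|u\|\to0$. Hence there is an infinite set $I\subset\mathbb N$ such that the sets $A_n$, $n\in I$, are pairwise disjoint. They form a locally finite family in $X\setminus\{0\}$.

**Step 3. Definition of $f$.** Put
$$g_n=\max\Big\{g,\frac{\mu_n-\phi}{\lambda_n}\Big\},\qquad f(\bar x+u)=\sup_{n\in I}g_n(u).$$
Note that $g_n=g$ outside $A_n$. The function $f$ is l.s.c. and nonnegative, with domain $\bar x+Q$. For $n\in I$, we have $\lambda_nf(\bar x+u)+\phi(u)\ge\mu_n$, with equality exactly on $A_n$. Thus
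$$\pi^{f,\lambda_n}_{\bar x,\rho}(J\bar x)=\bar x+A_n\qquad\text{for all large }n\in I.$$

**Step 4. The growth of $f$.** Let $x=\bar x+u$ and $v\in\partial^Vf(x)$. There are three cases.

*Case 1: $u=0$.* Fix $n$. No segment $\{\tau d_n:0<\tau<\tau_0\}$ is covered by the sets $A_k$, $k\in I$. Otherwise, being connected, it would lie in one of them, which would then contain $0$. Hence $f(\bar x+\tau d_n)=g(\tau d_n)$ for arbitrarily small $\tau>0$. By (2.5) and (3.9), $\|v\|\ge2s_n$. This cannot hold for every $n$, so this case does not occur.

*Case 2: $u\ne0$ and $u\notin\bigcup_{n\in I}A_n$.* Near $u$ we have $f(\bar x+\cdot)=g$, so (2.5) gives $v\in\partial g(u)$. Since $f(\bar x+\cdot)\ge g$ everywhere, (3.1) holds with $t=0$.

*Case 3: $u\in A_n$ for some $n\in I$.* Near $u$ we have $f(\bar x+\cdot)=g_n$. The function
$$g_n+\phi/\lambda_n=\max\{g+\phi/\lambda_n,\ \mu_n/\lambda_n\}$$
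is convex. By (2.5), it has $v+\nabla\phi(u)/\lambda_n$ as a subgradient at $u$. Since $f(\bar x+\cdot)\ge g_n$ everywhere, (3.1) holds with $t=1/\lambda_n$.

Because $u\in O_n$, both $g$ and $(\mu_n-\phi)/\lambda_n$ decrease by at least $s_n\tau$ from $u$ to $u+\tau d_n$, for small $\tau>0$. So does their maximum, and (2.5) yields $\|v\|\ge s_n$. Therefore $1/\lambda_n\le\frac8{b\theta}\,\omega(\|v\|)$.

Thus $f$ is of growth $\omega$ at $\bar x$. □

We can now state the main theorem. Say that $f$ has *property (P) at $\bar x$* if the following holds: for each $\rho>0$ such that $f$ is bounded below on $\bar x+\rho\mathbb B$, and for all sufficiently small $\lambda>0$, the mapping $\pi^{f,\lambda}_{\bar x,\rho}$ is single-valued and continuous on some neighborhood of $J\bar x$. Property (P$_\alpha$) is defined in the same way, with "$\alpha$-Hölder" in place of "continuous".

**Theorem 3.2.** *Let $X$ be a Gâteaux smooth Banach space, $\bar x\in X$, $\omega$ a growth function, and $0<\alpha\le1$.*

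1. *Every function of growth $\omega$ at $\bar x$ has (P) if and only if (A) and (B$_\omega$) hold.*
2. *Every function of growth $\omega$ at $\bar x$ has (P$_\alpha$) if and only if (A$_\alpha$) and (B$_\omega$) hold.*
3. *Every function that is V-p.l.n. at $\bar x$ has (P), respectively (P$_\alpha$), if and only if $J$ is norm continuous at $\bar x$ and (A), respectively (A$_\alpha$), holds.*

*When these conditions hold and $\lambda$ is small, the envelope is $C^1$ near $J\bar x$, with*
$$\nabla e^V_{\lambda,\bar x,\rho}f=\lambda^{-1}\big(J^*-\pi^{f,\lambda}_{\bar x,\rho}\big).$$
*Under (A$_\alpha$), the Hölder constant of the projection can be taken to be $2H$. In (3), the neighborhood can be taken independent of $\lambda$.*

*Proof.* Sufficiency and the additional assertions follow from Proposition 3.1 and Theorem 3.1.

For necessity, first take $f=0$, which belongs to all these classes by (2.5). Property (P) gives $\pi_\lambda(J\bar x)=\{\bar x\}$, and shows that $\pi_\lambda(x^*)$ is interior to $B$ for $x^*$ near $J\bar x$. This point then minimizes the convex function $h-x^*$ on all of $X$. So $\pi_\lambda$ is a continuous selection of $\partial h^*$ near $J\bar x$. By (F2), it equals $J^*$ there. This proves (A), and (P$_\alpha$) gives (A$_\alpha$) in the same way.

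Proposition 3.2 now gives (B$_\omega$). For (3), apply it with $\omega(s)=1+s$, recalling that functions of this growth are V-p.l.n. □

**Corollary 3.1.**

1. *If $X$ is $q$-uniformly convex and $p$-uniformly smooth, then every function of growth $(1+s)^p$ at $\bar x$ has (P$_{1/(q-1)}$).*
2. *Let $X$ be an infinite-dimensional space $L^\nu$ with $1<\nu<\infty$, and let $\bar x\ne0$. Every function of growth $\omega$ at $\bar x$ has (P) if and only if $\omega(s)=O(s^{\min\{\nu,2\}})$ as $s\to\infty$.*

*Proof.* In (1), $J$ is $(p-1)$-Hölder and $J^*$ is $\frac1{q-1}$-Hölder on bounded sets [6, Proposition 2.2]. So Theorem 3.2 applies.

In (2), the space satisfies the assumptions of (1) with $p=\min\{\nu,2\}$ and $q=\max\{\nu,2\}$. It suffices to show that $m(r)$ is also bounded below by a positive multiple of $r^{p-1}$, since (B$_\omega$) is then equivalent to $\omega(s)=O(s^p)$.

The homogeneity of $J$ gives $m(r)\ge r$, which settles the case $\nu\ge2$. For $\nu<2$, take disjointly supported vectors $u_n$ of norm $r$. Then $\langle J\bar x,u_n\rangle\to0$ and $\|\bar x+u_n\|^\nu\to\|\bar x\|^\nu+r^\nu$. Hence
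$$r\,m(r)\ge\lim_nD(\bar x+u_n,\bar x)=\tfrac12\big[(\|\bar x\|^\nu+r^\nu)^{2/\nu}-\|\bar x\|^2\big]\ge\tfrac1\nu\|\bar x\|^{2-\nu}r^\nu.\qquad\square$$

We finish with two examples. The first shows that Corollary 3.1(1) covers more functions than [6, Theorem 3.3], in every space and at every point to which that theorem applies.

**Example 3.1.** Suppose that $\limsup_{s\to\infty}\omega(s)/s=\infty$. Choose $s_n\ge1$ with $s_{n+1}\ge s_n+1$ and $\sum s_n/\omega(s_n)<\infty$. Put
$$\tau_n=\sum_{k\ge n}\frac1{\omega(s_k)},\qquad\zeta(\tau)=-s_n-\omega(s_n)(\tau-\tau_{n+1})\quad(\tau_{n+1}<\tau\le\tau_n).$$
On the $n$th interval, $\zeta$ decreases from $-s_n$ to $-s_n-1$, so $\zeta$ is integrable. Let $d$ be a unit vector with $\bar x=\|\bar x\|d$. Define $f(\bar x+\tau d)=\int_0^\tau\zeta$ for $0\le\tau\le\tau_1$, and $f=+\infty$ elsewhere. On this line, $D(\bar x+\tau'd,\bar x+\tau d)=\frac12(\tau'-\tau)^2$.

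Let $v\in\partial^Vf(\bar x+\tau d)$ with $\tau<\tau_1$, and put $\gamma=\langle v,d\rangle$. By (2.5), $\tau>0$ and $\zeta(\tau-)\le\gamma\le\zeta(\tau+)$. For $\tau'\in(\tau_{n+1},\tau_n)$, the product $(\zeta(\tau')-\gamma)(\tau'-\tau)$ can be negative only if $\tau\in[\tau_{n+1},\tau_n]$ and $|\gamma|\ge s_n$. It is then at least $-\omega(s_n)(\tau'-\tau)^2$. Integration gives (3.1) with $t=\omega(\|v\|)$, so $f$ is of growth $\omega$ at $\bar x$.

For $\tau\in(\tau_{n+1},\tau_n)$, the functional $\zeta(\tau)Jd$ is a V-proximal subgradient of norm at most $s_n+1$, and (3.1) forces $t\ge\omega(s_n)$ for it. Since $\omega(s_n)/s_n\to\infty$, the function $f$ is not V-p.l.n. at $\bar x$.

The second example shows that, in [6, Theorem 3.3], uniform smoothness cannot be weakened to Gâteaux smoothness alone.

**Example 3.2.** On $\mathbb R\times\ell^2$, let $|\cdot|$ be the Hilbert norm, and let $N$ be the norm whose dual is given by
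$$N^*(t,x)^2=\max\{t^2,\|x\|_2^2\}+t^2+\sum_n4^{-n}x_n^2.$$
Since $N^*$ is strictly convex, $N$ is Gâteaux smooth. Let $\bar x=(1,0)$, and let $(\mathbf e_n)$ be the standard basis of $\ell^2$. The unit functionals $(1,\mathbf e_n)/N^*(1,\mathbf e_n)$ take values at $\bar x$ that tend to $N(\bar x)=1/\sqrt2$, but they do not converge in norm. By Šmulian's criterion, $N$ is not Fréchet differentiable at $\bar x$.

The norm $(N^2+|\cdot|^2)^{1/2}$ is therefore Gâteaux smooth and $2$-uniformly convex, and its duality mapping is not norm continuous at $\bar x$. By Proposition 3.2, some function that is V-p.l.n. at $\bar x$ has a multivalued projection at $J\bar x$ for arbitrarily small $\lambda$.

## 4. Conclusions

In a Gâteaux smooth Banach space, the two duality mappings play separate roles in the regularity of the local generalized projection.

- The modulus of continuity of $J$ at $\bar x$ determines how fast the lack of convexity may grow. The regularity of $J^*$ near $J\bar x$ determines the regularity of the projection (Theorem 3.2).
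- Under the assumptions of [6], growth of order $p$ is admissible. In infinite-dimensional $L^\nu$ spaces, the exact order at nonzero points is $\min\{\nu,2\}$ (Corollary 3.1).
- Under (A) and continuity of $J$ at $\bar x$, the V-p.l.n. functions are exactly those whose envelopes are Fréchet differentiable on one fixed neighborhood of $J\bar x$ for all small $\lambda$ (Theorem 3.1).

The necessity statements concern each class as a whole, and an individual function may have property (P) when the conditions fail. For superlinear $\omega$, Definition 3.1 tests Fréchet subgradients as well as V-proximal ones. We have not determined whether the V-proximal subgradients alone would suffice.
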